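\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Monotone Viability Problems\\without Finite-Dimensional Conic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that an output must stay above a threshold forever, and that more
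control effort never lowers it. Then maximal effort alone determines the
viability kernel. De Lara, Gajardo and Vicencio obtain such reductions from a
convex cone whose preorder is preserved by the flow. We ask whether a cone can
always be found, if the system may be replaced by any finite-dimensional
system with a state constraint and the same viable control paths. The answer
is yes for bilinear dynamics with an affine output, and no in general. We
construct a smooth single-input system, on a compact box of~$\RR^{21}$, whose
output is nondecreasing in the control path from every initial state. For one
initial state, it has no such conic model, whatever the cone and the
dimension, even if a fixed error on the threshold is allowed. We obtain the
same conclusion for a quadratic vector field with additive control, on the
closure of the set reachable from one state. In that example, a conic model
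valid up to time~$T$ needs at least $T^{1/6}/5-1$ state variables.
\end{abstract}

\section{Introduction}

Many management problems require that an indicator, such as the abundance of a
population, never fall below a given level. The initial states from which this
can be achieved form the \emph{viability kernel}~\cite{Aubin}. This set is
hard to compute, and order structures are among the few tools that simplify
the task \cite{DGV,SA}. De Lara, Gajardo and Vicencio~\cite{DGV}, extending
the framework of Angeli and Sontag~\cite{AS}, consider flows that preserve the
preorder induced by a convex cone. They show that controls whose velocities
are dominated can be discarded, under a compatibility condition on the
constraints. In their example from mosquito biocontrol, the control is a
release rate added to one equation, and only the maximal rate remains.

The step from ordered trajectories to viability kernels works for any preorder
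preserved by the flow, conic or not. It is less clear that this is a real
gain. A system without a suitable cone may acquire one after a change of
variables, or after new state variables have been introduced, as happens with
reaction coordinates in chemical networks~\cite{ADS}. For linear systems
nothing is gained, since a nonnegative impulse response always yields an
invariant cone~\cite{OMK}. The obstructions known in positive realization
theory \cite{BF,OMK} concern polyhedral cones, and they vanish when all convex
cones are allowed, as they are in~\cite{DGV}. Nonlinear systems that preserve
a state-dependent field of cones are studied in~\cite{FS}. However, we know of
no earlier example of a finite-dimensional system with an order-preserving
input-output map for which every convex cone, on every other
finite-dimensional state space, is ruled out.

In this work, we construct two such examples. By a \emph{conic model} we mean
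a system whose flow preserves a conic preorder for every control path, in
which the maximal control gives the largest trajectory, and whose state is
constrained to an upper set. We ask only that the model have the same viable
control paths as the given system, from one initial state, and up to a fixed
error on the threshold. Theorem~\ref{th:smooth} gives a smooth system on a
compact box of~$\RR^{21}$ which is monotone for a closed preorder, so that the
maximal control determines its kernels, but which has no conic model on the
infinite horizon. Theorem~\ref{th:quadratic} gives an example
$\dot x=F(x)+ub$ with $F$ quadratic, on the closure of a reachable set,
together with a lower bound on the dimension for each finite horizon. Degree
two is the least possible, because bilinear systems with a monotone affine
output do have conic models (Proposition~\ref{pr:bilinear}).

The obstruction is the lattice of points, lines and planes of a finite
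projective space. On the one hand, this lattice does not embed in a conic
preorder of small dimension. We prove this with Forster's method for sign
rank~\cite{Forster}, whose use with spectral gaps and projective geometries is
presented in~\cite{AMY}. The statement is close in spirit to the overlap
properties of expanders~\cite{FGLNP}; for the particular case of Lorentz
cones, non-embeddable finite orders are known from~\cite{FFT}. On the other
hand, chains in the lattice are short. We deduce that joins can be computed by
a smooth monotone recursion with seven state variables, whatever the size of
the field.

In Sect.~\ref{sec:def}, we define monotone responses and conic models, and we
settle the bilinear case. In Sect.~\ref{sec:main}, we prove the lower bound on
the dimension and construct the smooth example. Sect.~\ref{sec:quadratic}
treats quadratic dynamics. A factorization lemma is proved in
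Appendix~\ref{sec:appendix}.

\section{Monotone responses and conic models}
\label{sec:def}

In~\S\ref{ss:response}, we state the comparison of viability kernels without
reference to a cone. In~\S\ref{ss:models}, we say what it means to recover a
cone on another state space. Throughout, $\|\cdot\|$ is the maximum norm,
$|\cdot|$ is the Euclidean norm, and smooth means~$C^\infty$. Unless another
preorder is named, nondecreasing refers to the coordinatewise order.

\subsection{Monotone responses and viability kernels}
\label{ss:response}

The control set is $\UU=[0,1]$. A \emph{control path} is a measurable mapping
$u:[0,+\infty)\to\UU$, and $\one$ is the constant path equal to~$1$. As
in~\cite{DGV}, a \emph{controlled dynamics} is a measurable mapping
$f:\XX\times\UU\to\RR^n$, with $\XX\subset\RR^n$ closed, that is locally
Lipschitz in the state, uniformly in the control. We also require that the
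solution $\Psi_f^u(t,x)$ of $\dot x=f(x,u)$ starting from $x\in\XX$ exist and
remain in~$\XX$ for all $t\ge0$. An \emph{output} is a continuous function
$h:\XX\to\RR$. A threshold $\alpha\in\RR$ defines the desirable set
$\DD_\alpha=\{h\ge\alpha\}\times\UU$ and the viability kernel
\[
\VV(f,\DD_\alpha)=\big\{x\in\XX \mid \exists u,\ \forall t\ge0,\
h(\Psi_f^u(t,x))\ge\alpha\big\}.
\]
We write $f^\sharp(x,u)=f(x,1)$ for the dynamics reduced to the maximal
control.

\begin{definition}
The pair $(f,h)$ has a \emph{monotone response} if
$h(\Psi_f^u(t,x))\le h(\Psi_f^{u'}(t,x))$ for all $x\in\XX$, all $t\ge0$ and
all control paths $u\le u'$.
\end{definition}

\begin{proposition}
\label{pr:preorder}
Suppose that $(f,h)$ has a monotone response. Write $x\sqsubseteq x'$ when
$h(\Psi_f^u(t,x))\le h(\Psi_f^u(t,x'))$ for all $t$ and~$u$. Then
$\sqsubseteq$ is a closed preorder on~$\XX$ for which $h$ is nondecreasing,
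and
\begin{equation}
\label{eq:order}
x\sqsubseteq x' \text{ and } u\le u'\implies
\Psi_f^u(t,x)\sqsubseteq\Psi_f^{u'}(t,x'),\quad\forall t\ge0.
\end{equation}
Moreover, $\VV(f,\DD_\alpha)=\VV(f^\sharp,\DD_\alpha)$ for every
$\alpha\in\RR$.
\end{proposition}

\begin{proof}
The relation is reflexive and transitive. It is closed because the flow is
continuous in the initial state, and the case $t=0$ shows that $h$ is
nondecreasing. To get~\eqref{eq:order}, continue $u$ and $u'$ after time~$t$
by a common path. The output at any later time does not decrease when we
replace $x$ by~$x'$, and then $u$ by~$u'$. Finally, if some path keeps the
output at least~$\alpha$, so does~$\one$.
\end{proof}

\subsection{Conic models}
\label{ss:models}

A convex cone $K\subset\RR^N$ containing~$0$ induces the preorder
$y\preceq_K y'\iff y'-y\in K$.

\begin{definition}
\label{de:model}
A \emph{conic model} of dimension~$N$ consists of such a cone~$K$, a
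controlled dynamics~$g$ on a set $\YY\subset\RR^N$, a state $y_0\in\YY$ and a
set $\EE\subset\YY$ such that, for all $y,y'\in\YY$, all $t\ge0$ and all
control paths~$u$,
\begin{itemize}
\item[$(M_1)$] $y\preceq_K y'$ implies $\Psi_g^u(t,y)\preceq_K\Psi_g^u(t,y')$;
\item[$(M_2)$] $\Psi_g^u(t,y)\preceq_K\Psi_g^{\one}(t,y)$;
\item[$(M_3)$] $y\in\EE$ and $y\preceq_K y'$ imply $y'\in\EE$.
\end{itemize}
The model \emph{represents} $(f,h,x_0)$ \emph{up to time} $T\in(0,+\infty]$
if, for every control path~$u$,
\begin{align*}
h(\Psi_f^u(t,x_0))\ge1,\ \forall t<T
&\implies \Psi_g^u(t,y_0)\in\EE,\ \forall t<T\\
&\implies h(\Psi_f^u(t,x_0))>-1,\ \forall t<T.
\end{align*}
It is \emph{exact} if
$\Psi_g^u(t,y_0)\in\EE\iff h(\Psi_f^u(t,x_0))\ge0$ for all $t$ and~$u$.
\end{definition}

Conditions $(M_1)$ and $(M_2)$ are the comparisons of flows that
\cite[Lemma~9 and Proposition~6]{DGV} draw from $(K,\phi)$-quasimonotone
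reducibility, for the reduction $\phi\equiv1$. We take these comparisons as
the definition. The cone need not be closed, pointed or of nonempty interior.

No mapping between $\XX$ and $\YY$ is required. If a change of variables, an
embedding or the addition of auxiliary states turns the problem with
threshold~$0$ into one satisfying $(M_1)$--$(M_3)$, then it gives an exact
model. An exact model represents $(f,h,x_0)$ up to every time.

The next result adapts the observability cone of Ohta, Maeda and
Kodama~\cite{OMK}.

\begin{proposition}
\label{pr:bilinear}
Let $f(x,u)=(A_0+uA_1)x+b_0+ub_1$ be a controlled dynamics on
$\XX\subset\RR^n$, and let $h$ be affine. If $(f,h)$ has a monotone response,
then $(f,h,x_0)$ has an exact conic model of dimension~$n+1$ for every
$x_0\in\XX$. Its cone $K\subsetneq\RR^{n+1}$ is closed and has nonempty
interior.
\end{proposition}

\begin{proof}
Let $\ell$ be the gradient of~$h$, and let $S^u(t)$ be the fundamental matrix
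of $A_0+uA_1$. The closed convex cone
\[
K_0=\{v\in\RR^n\mid\langle\ell,S^u(t)v\rangle\ge0 \text{ for all } t,u\}
\]
is mapped into itself by each $S^u(t)$, and $x\sqsubseteq x'$ means that
$x'-x\in K_0$. Choose $\kappa$ such that $|S^u(t)v|\le e^{\kappa t}|v|$ for
all $t,u,v$. On $\YY=\XX\times\RR$, set
\[
g\big((x,s),u\big)=\big(f(x,u),\kappa s\big),\qquad
K=\{(v,s)\mid\dist(v,K_0)\le s\},
\]
with the Euclidean distance, and take $y_0=(x_0,0)$ and
$\EE=\{(x,s)\mid h(x)+|\ell|s\ge0\}$. Then $(M_1)$ holds because
$\dist(S^u(t)v,K_0)\le e^{\kappa t}\dist(v,K_0)$, and $(M_2)$ follows
from~\eqref{eq:order}. Condition $(M_3)$ holds because
$\langle\ell,v\rangle\ge-|\ell|\dist(v,K_0)$. The model is exact since $s$
remains equal to~$0$.
\end{proof}

\section{Non-existence of conic models via finite geometry}
\label{sec:main}

In~\S\ref{ss:lower}, we show that a system which tests incidence in a large
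projective space has no small conic model. We carry out such a test by a
monotone recursion in~\S\ref{ss:recursion}, and by a differential equation
in~\S\ref{ss:flows}. The main result follows in~\S\ref{ss:theorem}.

\subsection{A lower bound on the dimension}
\label{ss:lower}

Let $q$ be a prime power. We denote by $\cP$, $\cL$ and $\cH$ the sets of
points, lines and planes of the three-dimensional projective space over the
field with $q$ elements. Lines and planes are regarded as subsets of~$\cP$.
Both $\cP$ and $\cH$ have $m=q^3+q^2+q+1$ elements.

We use the following theorem of Forster~\cite{Forster}. \emph{Consider a
finite family of at least $d$ vectors of~$\RR^d$, any $d$ of which are
linearly independent. After a suitable invertible linear mapping, followed by
normalization to Euclidean length one, the average of the matrices $vv^\top$
over the family is~$I/d$.}

\begin{lemma}
\label{le:geometry}
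Let $K\subset\RR^N$ be a convex cone, and let
$E:\cP\cup\cL\cup\cH\to\RR^N$ satisfy
\[
p\in\ell\subset H\implies E(p)\preceq_K E(\ell)\preceq_K E(H),
\qquad
p\notin H\implies E(p)\not\preceq_K E(H),
\]
for all points~$p$, lines~$\ell$ and planes~$H$. Then
$N+1\ge\frac12\sqrt{q+1}$.
\end{lemma}

\begin{proof}
Put $d=N+1$. We may suppose that $d\le\#\cL$, as the bound is obvious
otherwise.

\medskip\noindent$\bullet$
First, we prove an averaging estimate. Each point lies on $k=q^2+q+1$ lines,
each line has $q+1$ points, and two distinct points lie on exactly one line.
So the point-line incidence matrix~$B$ satisfies $BB^\top w=(k-1)w$ whenever
$w$ has zero sum. If $\varphi\in\RR^{\cL}$ has zero sum, then so has
$B\varphi$, and
\[
|B\varphi|^2\le|\varphi|\,|B^\top B\varphi|=\sqrt{k-1}\,|\varphi|\,|B\varphi|.
\]
As $mk=(q+1)\#\cL$, the mean square of $B\varphi/k$ over~$\cP$ is at most
$1/(q+1)$ times the mean square of $\varphi$ over~$\cL$.

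Now let $\varphi$ map $\cL$ to the unit sphere of a Euclidean space. Let
$\bar\varphi$ be its average, and $\varphi_p$ its average over the lines
through~$p$. We apply the above to each coordinate of $\varphi-\bar\varphi$,
and the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:mixing}
\frac1m\sum_{p\in\cP}|\varphi_p-\bar\varphi|\le\frac1{\sqrt{q+1}}.
\end{equation}
By projective duality, the same bound holds for the averages $\varphi_H$ over
the lines contained in a plane~$H$.

\medskip\noindent$\bullet$
Second, we use the convexity of~$K$. Let $p\notin H$. The convex hulls of
$\{E(\ell)\mid\ell\ni p\}$ and of $\{E(\ell)\mid\ell\subset H\}$ are disjoint,
since a common point~$y$ would satisfy $E(p)\preceq_K y\preceq_K E(H)$. Hence
some linear form on~$\RR^d$ is positive at $(E(\ell),1)$ when $\ell\ni p$, and
negative when $\ell\subset H$. These finitely many strict inequalities survive
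a small perturbation of the vectors $(E(\ell),1)$, so Forster's theorem
applies. We obtain unit vectors $v_\ell\in\RR^d$ such that
$v_\ell v_\ell^\top$ has average~$I/d$ and, for each pair $p\notin H$, a unit
vector~$\nu$ such that
\[
\langle\nu,v_\ell\rangle>0\ \text{ if }\ell\ni p,\qquad
\langle\nu,v_\ell\rangle<0\ \text{ if }\ell\subset H.
\]

\medskip\noindent$\bullet$
Third, we combine the two steps. Let $\bar v,v_p,v_H$ be the averages
of~$v_\ell$, and $C_p,C_H$ those of $C_\ell=v_\ell v_\ell^\top$. Matrices
carry the Frobenius norm, so that $|C_\ell|=1$. From
$|\langle\nu,v_\ell\rangle|\ge\langle\nu,v_\ell\rangle^2$ we get
$\langle\nu,v_p-v_H\rangle\ge\nu^\top(C_p+C_H)\nu$. Therefore
\[
\frac2d\le|v_p-\bar v|+|v_H-\bar v|+|C_p-I/d|+|C_H-I/d|.
\]
We average over all pairs $p\notin H$. Every point, and every plane, occurs in
exactly $q^3$ such pairs. So~\eqref{eq:mixing} gives $2/d\le4/\sqrt{q+1}$.
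\end{proof}

\begin{definition}
\label{de:test}
We say that $(f,h,x_0)$ \emph{tests incidence of order~$q$ before time~$T$} if
there are a time $t^*<T$ and control paths $u_{A,H}$, for $A\subset\cP$ and
$H\in\cH$, with values in $\{0,1\}$ and finitely many switches, such that:
\begin{itemize}
\item on $[0,t^*)$, the path $u_{A,H}$ depends only on~$A$, and is
nondecreasing in~$A$ for inclusion;
\item on $[t^*,+\infty)$, it depends only on~$H$;
\item if $A\not\subset H$, the output from~$x_0$ is at least~$1$ at all times;
\item if $A\subset H$, the output from~$x_0$ is at most~$-1$ at some time
$t<T$.
\end{itemize}
\end{definition}

\begin{proposition}
\label{pr:lower}
If $(f,h,x_0)$ tests incidence of order~$q$ before time~$T$, then every conic
model that represents it up to time~$T$ has dimension at least
$\frac12\sqrt{q+1}-1$.
\end{proposition}

\begin{proof}
Let $y_{A,H}$ be the trajectory of the model under~$u_{A,H}$. It stays
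in~$\EE$ on $[0,T)$ if and only if $A\not\subset H$. Put $E(A)=y_{A,H}(t^*)$,
which does not depend on~$H$. If $A\subset A'$, then $E(A)\preceq_K E(A')$:
apply $(M_1)$ and $(M_2)$ on the successive intervals where both controls are
constant.

Suppose that $E(\{p\})\preceq_K E(H)$ for some $p\notin H$. On $[0,t^*]$, the
trajectory $y_{H,H}$ coincides with $y_{H,H'}$ for any plane $H'\ne H$, so it
lies in~$\EE$. On $[t^*,T)$, it dominates $y_{\{p\},H}$ by~$(M_1)$, so it lies
in~$\EE$ by~$(M_3)$. But $y_{H,H}$ must leave~$\EE$ before time~$T$. This
contradiction shows that Lemma~\ref{le:geometry} applies.
\end{proof}

No regularity of the model has been used, not even the continuity of its flow.

\subsection{A monotone recursion with seven state variables}
\label{ss:recursion}

We list the points as $p_1,\dots,p_m$ and the planes as $H_1,\dots,H_m$, and
we put $J=2m+2$. For $A\subset\cP$ and $H\in\cH$, the word
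$b^{A,H}\in\{0,1\}^J$ is defined by
\[
b_1=b_J=1,\qquad b_{1+i}=1\iff p_i\in A,\qquad
b_{1+m+i}=0\iff H_i=H\qquad(1\le i\le m).
\]
We call this word \emph{bad} if $A\subset H$, and \emph{good} otherwise. The
word $(1,\dots,1)$ is also called good. Real numbers $a_1,\dots,a_J$
\emph{spell} a word~$b$ if $|a_j-b_j|\le1/4$ for all~$j$.

\begin{lemma}
\label{le:recursion}
There are smooth mappings $\Phi_1,\dots,\Phi_J:\RR^8\to\RR^8$, each sending
$[-1,1]^8$ into itself, such that the recursion
$(s_j,o_j)=\Phi_j(s_{j-1},a_j)$, with states $s_j\in\RR^7$, inputs
$a_j\in\RR$ and outputs $o_j\in\RR$, has the following properties.
\begin{itemize}
\item[$(R_1)$] We have $\Phi_1=\Phi_J=0$, and $o_j$ always lies in $[-1,0]$.
\item[$(R_2)$] For $i\le j$ and any fixed $s_{i-1}\in\RR^7$, the output $o_j$
is nondecreasing in $(a_i,\dots,a_j)$.
\item[$(R_3)$] If the inputs spell a good word, then all $o_j$ vanish. If they
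spell a bad word, then some $o_j$ equals~$-1$.
\end{itemize}
\end{lemma}

\begin{proof}
For $A\subset\cP$, define $v^A\in\{0,1\}^{\cH}$ by
$v^A_H=0\iff A\subset H$. Let $\epsilon=1/(8m)$. By Lemma~\ref{le:factor} in
Appendix~\ref{sec:appendix}, there are smooth mappings
$\Gamma:\RR^{\cH}\to[-1,1]^7$ and $\Delta:\RR^7\to\RR^{\cH}$ such that
$\Delta(0)=0$, the composition $\Delta\circ\Gamma$ is nondecreasing, and
\begin{equation}
\label{eq:factor}
\|\Delta(\Gamma(v))-v^A\|\le\|v-v^A\|+\epsilon,\qquad
\forall v\in\RR^{\cH},\ \forall A\subset\cP.
\end{equation}
Consider the mapping from $\RR^{\cH}\times\RR$ to $\RR^{\cH}$ whose
coordinate~$H$ at $(v,a)$ is $\max(v_H,a)$ if $p_i\notin H$, and $v_H$
otherwise. It is nondecreasing and $1$-Lipschitz. It sends $(v^A,0)$ to $v^A$,
and $(v^A,1)$ to $v^{A\cup\{p_i\}}$. Mollifying it, we get a smooth
nondecreasing mapping~$Q_i$ at uniform distance at most~$\epsilon$ from it.
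Let $\vartheta:\RR\to[0,1]$ be smooth and nondecreasing, equal to~$0$ on
$(-\infty,1/4]$ and to~$1$ on $[3/4,+\infty)$. We set $\Phi_1=\Phi_J=0$ and,
for $1\le i\le m$,
\begin{align*}
\Phi_{1+i}(s,a)&=\Big(\Gamma\big(Q_i(\Delta(s),\vartheta(a))\big),\ 0\Big),\\
\Phi_{1+m+i}(s,a)&=\Big(s,\ \vartheta\big(\Delta(s)_{H_i}+\vartheta(a)\big)-1\Big).
\end{align*}
The invariance of the cube and $(R_1)$ are clear. At each step, the pair
$(\Delta(s_j),o_j)$ is a nondecreasing function of $(\Delta(s_{j-1}),a_j)$.
This gives~$(R_2)$.

Suppose that the inputs spell a word~$b$, so that $\vartheta(a_j)=b_j$, and
let $A=\{p_i\mid b_{1+i}=1\}$. We have $\Delta(s_1)=0=v^\emptyset$.
By~\eqref{eq:factor} and induction, $\Delta(s_{1+i})$ is within $2i\epsilon$
of $v^{A\cap\{p_1,\dots,p_i\}}$. Thus $\Delta(s_{1+m})$ is within $1/4$
of~$v^A$. It follows that $o_{1+m+i}=-1$ if $A\subset H_i$ and $b_{1+m+i}=0$,
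and that $o_{1+m+i}=0$ otherwise. This proves~$(R_3)$.
\end{proof}

\subsection{From the recursion to a differential equation}
\label{ss:flows}

The mappings $\Phi_j$ are not injective, so a flow can only approximate them.
We use the classical device of relaxing variables one after another; see
Branicky~\cite{Branicky}. Let $\BB=[-1,1]^{18}$. We consider two kinds of
smooth time-dependent vector fields $G(t,r)$ on~$\RR^{18}$. A field is
\emph{confined} if $\BB$ is forward invariant from every initial time. It is
\emph{quadratic} if each $G(t,\cdot)$ is a polynomial of degree at most two.
The second kind is needed only in Sect.~\ref{sec:quadratic}.

\begin{lemma}
\label{le:flows}
Let $\Phi:\RR^8\to\RR^8$ be smooth and send $[-1,1]^8$ into itself. Define
$\hat\Phi(r)=(\Phi(r_1,\dots,r_8),0)\in\RR^{18}$. For each of the two kinds,
$\hat\Phi$ is a limit, in $C^1$ on compact sets, of everywhere defined
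time-one maps of fields of that kind that vanish for $t$ near $0$ and~$1$.
\end{lemma}

\begin{proof}
Fix a smooth function $\sigma\ge0$ with compact support in $(0,1)$ and
integral~$1$. An \emph{assignment} $r_i\leftarrow\varphi(r)$, with $\varphi$
smooth and independent of~$r_i$, is the mapping that replaces $r_i$ by
$\varphi(r)$. Consider the equation
$\dot r_i=\lambda\sigma(t)(\varphi(r)-r_i)$, the other coordinates being at
rest. Its time-one map replaces $r_i$ by
$e^{-\lambda}r_i+(1-e^{-\lambda})\varphi(r)$, and converges to the assignment
as $\lambda\to+\infty$. Convergence in $C^1$ on compact sets is preserved by
composition, and finitely many equations can be run in succession within unit
time. So it suffices to decompose $\hat\Phi$ into suitable assignments.

For the confined kind, we perform $r_{8+i}\leftarrow\Phi(r_1,\dots,r_8)_i$ for
$i\le8$, then $r_i\leftarrow r_{8+i}$ for $i\le8$, and then $r_i\leftarrow0$
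for $i>8$. Each right-hand side maps $\BB$ into $[-1,1]$, so $\BB$ is forward
invariant.

For the quadratic kind, we may suppose that $\Phi$ is polynomial, by the
Weierstrass theorem in~$C^1$. Only the first eight assignments above have to
be decomposed further. We set $r_{8+i}\leftarrow0$ and add the monomials one
at a time. A monomial is built in~$r_{17}$ by $r_{17}\leftarrow1$, followed by
pairs $r_{18}\leftarrow r_{17}r_l$, $r_{17}\leftarrow r_{18}$ with $l\le8$. It
is added with coefficient~$\alpha$ by
$r_{18}\leftarrow r_{8+i}+\alpha r_{17}$, $r_{8+i}\leftarrow r_{18}$.
\end{proof}

The approximation error could destroy monotonicity. We absorb it with a
variable~$c$ that responds strictly to the control. Let $e_8$ be the eighth
basis vector of~$\RR^{18}$, and consider
\begin{equation}
\label{eq:block}
\dot c=u-c,\qquad
\dot r=G(t,r)+\beta(t)(c-r_8)e_8,\qquad
\psi=c+2+6\gamma(t)r_8,
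\end{equation}
on the interval $[0,L]$, where $L=6J$. We identify a word $b\in\{0,1\}^J$ with
the control equal to $b_j$ on the $j$-th \emph{period} $[6j-6,6j)$. Given two
solutions $(c,r)$ and $(c',r')$ driven by controls $u\le u'$, we write
$\delta c=c'-c$, and likewise for other quantities. We say that they are
\emph{paired} at time~$t$ if both lie in $[0,1]\times\BB$ at that time and
$\|\delta r(t)\|\le\delta c(t)$.

\begin{proposition}
\label{pr:block}
For each prime power~$q$, and for each of the two kinds, there are a field~$G$
of that kind and smooth functions $\beta\ge0$ and $0\le\gamma\le1$, all
vanishing for $t$ near $0$ and~$L$, with the following properties.
\begin{itemize}
\item[$(B_1)$] The solutions starting in $[0,1]\times\BB$ at time~$0$ exist on
$[0,L]$, are uniformly bounded, and satisfy $|\psi|\le10$. For a good word,
$\psi\ge1$ on $[0,L]$. For a bad word, $\psi\le-2$ on a closed subinterval of
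$(0,L)$ of length~$1/2$.
\item[$(B_2)$] Two solutions paired at time~$0$ are paired at time~$L$, and
$\delta\psi\ge0$ on $[0,L]$.
\item[$(B_3)$] (Confined kind.) Two solutions starting from the same point of
$[0,1]\times\BB$ at a time $t_0\in[0,L]$, with $u\le u'$, are paired at
time~$L$, and $\delta\psi\ge0$ on $[t_0,L]$.
\item[$(B_4)$] (Quadratic kind.) There is $\epsilon_q>0$ such that $(B_1)$ and
$(B_2)$ still hold when $\beta$, $\gamma$ and the coefficients of~$G$ are
replaced by continuous functions of time at uniform distance at
most~$\epsilon_q$.
\end{itemize}
\end{proposition}

\begin{proof}
We divide the proof into four parts.

\medskip\noindent$\bullet$
First, we choose the coefficients. Each period begins with three time units in
which $G$, $\beta$ and $\gamma$ vanish. Three phases of unit length follow. In
each of them only one of $\beta,G,\gamma$ is nonzero, and it vanishes near the
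ends of the phase.

In the \emph{reading phase} of period~$j$, which ends at $t_j=6j-2$, the
function $\beta\ge0$ has integral $\lambda\ge3$. This phase applies to~$r$ the
mapping $\rho_{a_j}$ that replaces $r_8$ by $e^{-\lambda}r_8+a_j$. Here $a_j$
is the integral of~$c$ over the phase against a nonnegative weight of mass
$1-e^{-\lambda}$. If the control is a word~$b$, then $|c-b_j|\le e^{-3}$
during the phase, so $a_1,\dots,a_J$ spell~$b$.

In the \emph{computing phase}, the field~$G$ applies to~$r$ an
approximation~$\Theta_j$ of~$\hat\Phi_j$, given by Lemma~\ref{le:flows}. In
the \emph{showing phase}, $r$ is constant, and $\gamma=1$ on an interval of
length~$1/2$.

For $i\le j$, the value of~$r$ in the showing phase of period~$j$ is
\[
\Lambda_{ij}\big(r(t_i),a_{i+1},\dots,a_j\big)
=\Theta_j\circ\rho_{a_j}\circ\dots\circ\Theta_{i+1}\circ\rho_{a_{i+1}}
\circ\Theta_i\big(r(t_i)\big).
\]
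Let $\Lambda^0_{ij}$ be the same expression with each $\Theta_l$ replaced
by~$\hat\Phi_l$, and $e^{-\lambda}$ by~$0$. Its value at
$(r,a_{i+1},\dots,a_j)$ is $(s_j,o_j,0)$, for the recursion started from
$s_{i-1}=(r_1,\dots,r_7)$ with inputs $r_8,a_{i+1},\dots,a_j$. We choose
$\lambda$ and the $\Theta_l$ so that, for all $i\le j$, on the compact convex
set $\BB\times[0,1]^{j-i}$,
\begin{equation}
\label{eq:close}
\Lambda_{ij}-\Lambda^0_{ij}
\text{ has supremum norm and Lipschitz constant at most } e^{-L}/12.
\end{equation}

\medskip\noindent$\bullet$
Second, we prove $(B_1)$ and $(B_2)$, with some slack. Existence and uniform
boundedness hold phase by phase. Reading preserves~$\BB$, so $r(t_1)\in\BB$.
By~\eqref{eq:close} with $i=1$, we have $|r_8-o_j|\le1/12$ in the showing
phase of period~$j$. Hence $|\psi|\le5$. By $(R_3)$, we get $\psi\ge3/2$ for a
good word, and $\psi\le-5/2$ on an interval of length~$1/2$ for a bad word.

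Now take two solutions paired at time~$0$. As $u\le u'$, the function
$e^t\delta c(t)$ is nondecreasing, so that
\begin{equation}
\label{eq:memory}
0\le\delta c(t')\le e^L\delta c(t),\qquad t'\le t\le L.
\end{equation}
Let $t$ be in the showing phase of period~$j$. The numbers
$\|\delta r(t_1)\|,\delta a_2,\dots,\delta a_j$ lie between $0$ and
$\max_{t'\le t}\delta c(t')\le e^L\delta c(t)$. By $(R_1)$ and $(R_2)$, the
eighth coordinate of $\Lambda^0_{1j}$ is independent of its first argument and
nondecreasing in the others. So~\eqref{eq:close} gives
$\delta r_8(t)\ge-\delta c(t)/12$. Outside the showing phases,
$\delta\psi=\delta c$. Since $\Lambda^0_{1J}=0$, we obtain
\begin{equation}
\label{eq:slack}
\delta\psi\ge\tfrac12\delta c \text{ on } [0,L],\qquad
\|r(L)\|,\|r'(L)\|\le\tfrac1{12},\qquad
\|\delta r(L)\|\le\tfrac1{12}\delta c(L).
\end{equation}

\medskip\noindent$\bullet$
Third, we prove $(B_3)$. Both solutions remain in $[0,1]\times\BB$,
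and~\eqref{eq:memory} holds from time~$t_0$ on. The variable~$r$ is affected
by~$c$ only in reading phases. So, if $t_0>t_J$, then $\delta r=0$ and we are
done. Otherwise, let $i\ge1$ be the first index with $t_i\ge t_0$. On
$[t_0,t_i]$ we have $\gamma\,\delta r_8=0$, hence $\delta\psi\ge0$. Moreover,
$\delta r(t_i)=\kappa e_8$ with
$0\le\kappa\le\max_{t_0\le t'\le t_i}\delta c(t')$. Thus the two recursions
described by $\Lambda^0_{ij}$ start from the same state and have ordered
inputs. By $(R_2)$, the proof of~\eqref{eq:slack} applies on $[t_i,L]$, with
$\Lambda_{ij}$ in place of~$\Lambda_{1j}$.

\medskip\noindent$\bullet$
Fourth, we prove $(B_4)$. Perturb the coefficients by at most~$\epsilon$, and
mark with a tilde the solutions having the same initial data and controls. The
variable~$c$ is unchanged. All constants below are uniform in the data, the
controls and the perturbation. By Gronwall's inequality, for small~$\epsilon$
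the perturbed solutions exist on $[0,L]$ and $\tilde r-r=O(\epsilon)$. Since
$G$ is quadratic, the difference of two solutions satisfies the linear
equation
\[
\frac{d}{dt}\delta r=
\Big(D_rG\big(t,\tfrac{r+r'}2\big)-\beta e_8e_8^\top\Big)\delta r
+\beta\,\delta c\,e_8 .
\]
The difference $\delta\tilde r$ satisfies the same equation with coefficients
changed by $O(\epsilon)$. For solutions paired at time~$0$, Gronwall's
inequality and~\eqref{eq:memory} then give
\[
\|\delta r(t)\|=O(1)\,\delta c(t),\qquad
\|\delta\tilde r(t)-\delta r(t)\|=O(\epsilon)\,\delta c(t).
\]
Therefore $\tilde\psi-\psi=O(\epsilon)$ and
$\delta\tilde\psi-\delta\psi=O(\epsilon)\,\delta c$. For small~$\epsilon$,
these errors are absorbed by the slack found in the second part.
\end{proof}

\subsection{A smooth system without conic model}
\label{ss:theorem}

We can now prove the main result.

\begin{theorem}
\label{th:smooth}
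There exist a compact box $\XX\subset\RR^{21}$ with nonempty interior, smooth
vector fields $F_0,F_1$ on~$\RR^{21}$, a coordinate function~$h$ with
$|h|\le10$ on~$\XX$, and a state $x_0\in\XX$, such that $f=F_0+uF_1$ is a
controlled dynamics on~$\XX$ and:
\begin{enumerate}
\item the pair $(f,h)$ has a monotone response; in particular, the flow is
monotone for a closed preorder, and
$\VV(f,\DD_\alpha)=\VV(f^\sharp,\DD_\alpha)$ for every~$\alpha$;
\item no conic model, of any finite dimension, represents $(f,h,x_0)$ up to
time~$+\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We build the system with an unbounded clock, and then compactify the clock.

\medskip\noindent$\bullet$
First, we place the confined systems of Proposition~\ref{pr:block} for
$q=2,4,8,\dots$ on consecutive time intervals, called \emph{blocks}, starting
at time~$0$. We extend the coefficients by zero to negative times. Block~$q$
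has length $12(m+1)\le24q^3$, so it ends before time~$28q^3$. We replace the
time in~\eqref{eq:block} by a clock~$\tau$, and we add one more variable:
\begin{equation}
\label{eq:filter}
\dot\tau=1,\qquad\dot z=6(\psi-z).
\end{equation}
The state $(\tau,c,r,z)$ ranges over the forward invariant set
$[0,+\infty)\times[0,1]\times\BB\times[-10,10]$. We take $h=z$ and
$x_0=(0,0,0,2)$.

Consider two solutions with the same initial state and with controls
$u\le u'$. By $(B_3)$ in the block where they start, and by $(B_2)$ in all
later blocks, we have $\delta\psi\ge0$ at all times. Hence $\delta z\ge0$, and
the response is monotone.

\medskip\noindent$\bullet$
Second, we show that the system tests incidence of order~$q$ before
time~$28q^3$, for $q=2,4,8,\dots$ Let $u_{A,H}$ be the word $b^{A,H}$ on
block~$q$, and be equal to~$1$ elsewhere. Let $t^*$ be the midpoint of that
block. The first two conditions in Definition~\ref{de:test} hold by the
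definition of~$b^{A,H}$. By $(B_2)$, applied to two equal solutions, each
block is entered with $(c,r)\in[0,1]\times\BB$, so $(B_1)$ applies to it. If
$A\not\subset H$, then $\psi\ge1$ at all times, hence $z\ge1$. If
$A\subset H$, then $\psi\le-2$ on an interval of length~$1/2$ inside
block~$q$, at the end of which $z\le-2+12e^{-3}<-1$.

\medskip\noindent$\bullet$
Third, we replace $\tau$ by $\theta=\tau/(1+\tau)$. The dynamics becomes
$X_0+uX_1$, where the fields $X_0,X_1$ are smooth on
$\{\theta<1\}\subset\RR^{21}$. Choose smooth functions $\omega_k(\theta)\ge0$,
$k\ge1$, with compact supports in $(-1,1)$, whose positivity sets cover
$[0,1)$. Scale them so that $\omega_k$, $\omega_kX_0$ and $\omega_kX_1$ have
$C^k$ norm at most $2^{-k}$ on $\RR\times[-k,k]^{20}$. Then
$\omega=\sum_k\omega_k$ is smooth, and positive on $[0,1)$. The fields
$F_i=\omega X_i$, extended by zero to $\{\theta\ge1\}$, are smooth
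on~$\RR^{21}$. Let
\[
\XX=[0,1]\times[0,1]\times\BB\times[-10,10].
\]
The points with $\theta=1$ are at rest. From any other point of~$\XX$, the
variable~$\theta$ increases to~$1$ in infinite time, independently of the
control. The trajectories are therefore the former ones, up to a change of
time that does not depend on the control. So $\XX$ is forward invariant, the
response is still monotone, and incidence of every order $q=2,4,8,\dots$ is
still tested before time~$+\infty$. The two assertions follow from
Propositions~\ref{pr:preorder} and~\ref{pr:lower}.
\end{proof}

\section{Application to quadratic dynamics with additive control}
\label{sec:quadratic}

In the biocontrol example of~\cite{DGV}, the vector field is rational, the
control is added to one equation, and the constraints are thresholds on
coordinates. One could hope that such an algebraic structure restores the
cone, as it does in Proposition~\ref{pr:bilinear}. We show that this fails in
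degree two.

We use the universal differential equation of Bournez and Pouly
\cite[Theorem~1.3]{BP}. \emph{There is a polynomial vector field~$P_0$ such
that, for all continuous functions $\varphi:\RR\to\RR$ and
$\epsilon:\RR\to(0,+\infty)$, some solution of $\dot y=P_0(y)$ is defined
on~$\RR$ and satisfies $|y_1(t)-\varphi(t)|\le\epsilon(t)$ for all~$t$.}

\begin{theorem}
\label{th:quadratic}
There exist an integer~$n$, a polynomial vector field~$F$ of degree at most
two on~$\RR^n$, a basis vector~$b$, a coordinate function~$h$ and a
state~$x_0$ with the following properties. Let $f(x,u)=F(x)+ub$, and let $\XX$
be the closure of the set of states reachable from~$x_0$. Then $f$ is a
controlled dynamics on~$\XX$, we have $|h|\le10$ on~$\XX$, and:
\begin{enumerate}
\item the pair $(f,h)$ has a monotone response on~$\XX$; in particular,
$\VV(f,\DD_\alpha)=\VV(f^\sharp,\DD_\alpha)$ for every~$\alpha$;
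\item every conic model that represents $(f,h,x_0)$ up to a finite time~$T$
has dimension at least $T^{1/6}/5-1$, and none represents it up to
time~$+\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We divide the proof into three parts.

\medskip\noindent$\bullet$
First, we obtain a polynomial system. We concatenate the quadratic systems of
Proposition~\ref{pr:block} for $q=2,4,8,\dots$, and we add
equations~\eqref{eq:filter}. Time enters through finitely many continuous
functions, namely $\beta$, $\gamma$ and the coefficients of~$G$. Choose a
continuous function $\epsilon(t)>0$ that is at most~$\epsilon_q$ on block~$q$.
We replace each of these functions by the first coordinate of a solution of
its own copy of $\dot y=P_0(y)$, with error at most~$\epsilon(t)$.

By $(B_4)$, properties $(B_1)$ and $(B_2)$ still hold in every block. Hence,
from $(\tau,c,r,z)=(0,0,0,2)$, the solutions are global, and are bounded on
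bounded time intervals uniformly in the control. They satisfy $|z|\le10$, and
$z(t)$ is nondecreasing in the control path. The second part of the proof of
Theorem~\ref{th:smooth} used only $(B_1)$ and~$(B_2)$. So this system tests
incidence of order~$q$ before time~$28q^3$, for $q=2,4,8,\dots$

\medskip\noindent$\bullet$
Second, we lower the degree by the classical introduction of monomials as new
variables~\cite{Kerner}. Let $w$ collect all the state variables other
than~$c$. The system reads
\[
\dot c=u-c,\qquad\dot w=P(w)+c\,P_1(w),
\]
where $P_1$ is affine and $P$ is a polynomial of some degree $d\ge1$. Let $x$
consist of $c$ and of all monomials in~$w$ of degree at most~$d$, including
the constant one. The time derivative of such a monomial is a polynomial
in~$w$ of degree at most $2d-1$, plus $c$ times a polynomial of degree at
most~$d$. It can thus be written as a polynomial of degree at most two in~$x$.
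This defines $F$, $b$ and~$x_0$, and we take $h=z$.

From a reachable state, the solutions are global and the output is
nondecreasing in the control path, by concatenation of paths. Let reachable
states $x_k$ converge to $x\in\XX$. Their clocks are bounded. So, on any
bounded time interval, all solutions starting from the $x_k$ stay in one
compact subset of~$\XX$. For a given control path they converge, by Gronwall's
inequality, to the solution starting from~$x$. Hence $f$ is a controlled
dynamics on~$\XX$ with a monotone response, and
Proposition~\ref{pr:preorder} applies.

\medskip\noindent$\bullet$
Third, we bound the dimension~$N$ of a conic model. For $T<224$, the stated
bound is negative. For $224\le T<+\infty$, let $q$ be the largest power of~$2$
with $28q^3\le T$. Then $q\ge2$ and $224q^3>T$, so Proposition~\ref{pr:lower}
gives
\[
N+1\ge\tfrac12\sqrt{q+1}>\tfrac12(T/224)^{1/6}>T^{1/6}/5.
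\]
For $T=+\infty$, Proposition~\ref{pr:lower} applies with arbitrarily
large~$q$, so no finite~$N$ is possible.
\end{proof}

The dimension~$n$ in Theorem~\ref{th:quadratic} is large, because of the
universal equation. We do not claim that the dimension~$21$ or the
exponent~$1/6$ is optimal.

\appendix

\section{Factorization lemma}
\label{sec:appendix}

We prove the lemma that lets the recursion of~\S\ref{ss:recursion} work with
seven variables. Recall that $v^A_H=0$ if $A\subset H$, and $v^A_H=1$
otherwise.

\begin{lemma}
\label{le:factor}
For every prime power~$q$ and every $\epsilon>0$, there are smooth mappings
$\Gamma:\RR^{\cH}\to[-1,1]^7$ and $\Delta:\RR^7\to\RR^{\cH}$ such that
$\Delta(0)=0$, the composition $\Delta\circ\Gamma$ is nondecreasing,
and~\eqref{eq:factor} holds.
\end{lemma}

The idea is to retract $\RR^{\cH}$ onto the vectors whose sublevel sets are
described by a flag, that is, a point on a line in a plane. Such a vector is
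determined by its minimum, three jumps and three labels. A label may change
freely while the corresponding jump is zero.

\begin{proof}
Put $\eta=\epsilon/(m+1)$.

\medskip\noindent$\bullet$
First, we define the retraction. A \emph{flat} is the empty set, a point, a
line, a plane or the whole space. For a flat~$W$, let $\cH_W$ be the set of
planes containing~$W$. Then $W$ is the intersection of~$\cH_W$, the empty
intersection being the whole space. Let $\Sigma$ be the set of
$v\in[0,1]^{\cH}$ all of whose sublevel sets $\{H\mid v_H\le t\}$, $t\in\RR$,
are of the form~$\cH_W$. It contains every~$v^A$. Let $\bar v$ be the
coordinatewise truncation of $v\in\RR^{\cH}$ to $[0,1]$, and put
\[
\Pi(v)_H=\min_S\ \max_{H'\in S}\bar v_{H'},
\]
where $S$ ranges over the nonempty sets of planes whose intersection is
contained in~$H$. The mapping~$\Pi$ is nondecreasing and $1$-Lipschitz. The
sublevel set of $\Pi(v)$ at level~$t$ is $\cH_W$, where $W$ is the
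intersection of the planes $H'$ with $\bar v_{H'}\le t$. So $\Pi$ takes its
values in~$\Sigma$, and it fixes each point of~$\Sigma$. By mollification, we
get a smooth nondecreasing mapping $\tilde\Pi:\RR^{\cH}\to[0,1]^{\cH}$ at
uniform distance at most $\eta/8$ from~$\Pi$.

\medskip\noindent$\bullet$
Second, we build a smooth nondecreasing mapping that makes nearly equal
coordinates exactly equal. Put
\[
R^0(v)_H=\sup_{t\le v_H}\Big(t-\eta\,\#\{H'\in\cH\mid v_{H'}<t\}\Big).
\]
This mapping is nondecreasing, and it commutes with the addition of a constant
to all coordinates. So it is $1$-Lipschitz. Also
$v_H-m\eta\le R^0(v)_H\le v_H$.

If $v_H\le v_{H'}+\eta$, then $R^0(v)_H\le R^0(v)_{H'}$. Indeed, moving $t$
from $v_{H'}$ to a point of $(v_{H'},v_H]$ increases $t$ by at most~$\eta$,
and increases the count by at least one.

Let $R$ be the convolution of $R^0$ with a smooth probability density
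supported in $\{\|v\|\le\eta/4\}$. Then $R$ is smooth and nondecreasing,
$\|R(v)-v\|\le m\eta+\eta/4$, and
\begin{equation}
\label{eq:merge}
v_H\le v_{H'}+\eta/2\implies R(v)_H\le R(v)_{H'}.
\end{equation}

\medskip\noindent$\bullet$
Third, we split $R$ into smooth layers. For a nonempty $S\subset\cH$, the
function $v\mapsto\min_{H\in S}R(v)_H$ is smooth. Indeed, if $H_0$ minimizes
$v^0_H$ over~$S$, then by~\eqref{eq:merge} this function equals $R(v)_{H_0}$
near~$v^0$. The same is true of the maximum. For
$\emptyset\ne S\subsetneq\cH$, put
\[
\gap_S(v)=\min_{H\notin S}v_H-\max_{H\in S}v_H,\qquad
g_S(v)=\max\big(0,\gap_S(R(v))\big).
\]
By~\eqref{eq:merge}, we have $g_S=0$ on $\{\gap_S\le\eta/2\}$, and
$g_S=\gap_S\circ R$ on $\{\gap_S>0\}$. Hence $g_S$ is smooth. The sets with a
positive gap at a given vector are its nonempty proper sublevel sets, and
these gaps are the differences between its consecutive values. Writing $\one_S$
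for the indicator vector of~$S$, we get
\begin{equation}
\label{eq:layers}
R(v)=\Big(\min_H R(v)_H\Big)\one_{\cH}+\sum_Sg_S(v)\,\one_{\cH\setminus S}.
\end{equation}

\medskip\noindent$\bullet$
Fourth, we encode the layers. Choose smooth functions $\chi_S$ equal to~$1$ on
$\{\gap_S\ge\eta/2\}$ and to~$0$ on $\{\gap_S\le\eta/4\}$. Let
$\mathcal W_1,\mathcal W_2,\mathcal W_3$ be the sets of points, lines and
planes. Give these flats distinct integer labels $\iota(W)$, and choose a
polynomial curve $\zeta:\RR\to\RR^{\cH}$ such that
$\zeta(\iota(W))=\one_{\cH\setminus\cH_W}$. Define the smooth mapping
$\Gamma_0=(\mu,g_1,g_2,g_3,\iota_1,\iota_2,\iota_3)$ by
\[
\mu(v)=\min_HR(v)_H,\qquad
g_k=\sum_{W\in\mathcal W_k}g_{\cH_W},\qquad
\iota_k=\sum_{W\in\mathcal W_k}\iota(W)\,\chi_{\cH_W},
\]
and define $\Delta_0:\RR^7\to\RR^{\cH}$ by
\[
\Delta_0(\mu,g_1,g_2,g_3,\iota_1,\iota_2,\iota_3)
=\mu\one_{\cH}+\sum_{k=1}^3g_k\,\zeta(\iota_k).
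\]

Let $v$ be within $\eta/8$ of some $v^*\in\Sigma$. Call $S$ \emph{active} if
$\gap_S(v)>\eta/4$. If $S$ is not active, then $g_S(v)=\chi_S(v)=0$. If $S$ is
active, then $\gap_S(v^*)>0$. So $S$ is a nonempty proper sublevel set
of~$v^*$, and $S=\cH_W$ for a point, a line or a plane~$W$. Sublevel sets are
nested, hence so are the corresponding flats. Each $\mathcal W_k$ therefore
provides at most one active set. If this set~$\cH_W$ has $g_{\cH_W}(v)\ne0$,
then its gap at~$v$ exceeds $\eta/2$, and $\iota_k(v)=\iota(W)$. Comparing
with~\eqref{eq:layers}, we conclude that $\Delta_0(\Gamma_0(v))=R(v)$.

The mapping $\Gamma_0\circ\tilde\Pi$ is bounded by some $M>0$. We set
$\Gamma=M^{-1}\,\Gamma_0\circ\tilde\Pi$ and $\Delta(s)=\Delta_0(Ms)$. Then
$\Delta(0)=0$, and $\Delta\circ\Gamma=R\circ\tilde\Pi$ is nondecreasing. Its
uniform distance from~$\Pi$ is at most $m\eta+\eta/4+\eta/8\le\epsilon$. As
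$\Pi$ is $1$-Lipschitz and fixes each~$v^A$, inequality~\eqref{eq:factor}
follows.
\end{proof}

\end{document}
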